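# Sequential Strong Duality with Nonsolid Cones and Reflexivity of the Objective Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We study duality for $Q$-efficient solutions of cone-constrained set-valued problems by means of a dual problem whose variable is one sequence of Lagrange multipliers. Suppose that the objective space is reflexive and that the image of the problem, enlarged by the two closed ordering cones, is closed and convex. We prove strong duality at every quasi-relative efficient solution, provided the objective cone is pointed with nonempty quasi-relative interior. The same holds at every Pareto efficient solution if this cone has a strictly positive functional. No interior point, Slater condition or tangent cone condition is needed. Each of the two statements, required for all such cones, characterizes reflexivity among Banach spaces. For the cones considered, we also determine when a single multiplier suffices, and we derive conditions of Kuhn–Tucker type for closed convex problems on reflexive decision spaces.

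**Keywords** Set-valued optimization · Strong duality · Q-efficient solution · Quasi-relative interior · Sequential multipliers · Reflexivity

**Mathematics Subject Classification** 49N15 · 90C29 · 90C46 · 46B10

## 1 Introduction

Strong duality in convex vector optimization is usually obtained by separating the image of the problem from an open cone. The positive cones of $\ell^p$ and $L^p[0,1]$, $p<\infty$, have no interior points, and in these spaces an efficient value need not lie on any supporting hyperplane.

A common substitute for the interior is the quasi-relative interior of Borwein and Lewis [2]. In [3–5], it was used to give sufficient conditions for, and characterizations of, scalar strong duality. Vector problems were treated in [6–8], and a sum rule for the quasi interior conjectured in [6] was disproved in [9]. In [1, Theorem 3.2], Anh stated strong duality for $Q$-efficient solutions of a set-valued problem under five hypotheses: close convexlikeness, a closedness condition, a tangent cone condition, a generalized Slater condition, and strict positivity of all dual feasible weights. Results of this kind produce a single multiplier, so they cannot reach unsupported solutions.

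Sequences of multipliers remove constraint qualifications from scalar convex programming [10, 11]. In [12], they were applied to vector problems after scalarization. In [13], the Pareto points of closed convex subsets of $\mathbb R^n$ were described by finitely many successive weights. A related question arises in statistics. Blyth's sufficient condition for admissibility [14] uses one sequence of priors, whereas Stein's necessary and sufficient condition [15] lets the priors depend on the parameter being tested. In [16], a Blyth-type condition was shown to be necessary once nonstandard priors are allowed.

This leads us to ask whether *one ordinary sequence* of weights and multipliers can exclude improvement in all directions of a nonsolid cone $Q$ at once. Theorem 3.4 gives a necessary and sufficient condition for a class of cones that we call admissible. This class includes all open cones, and the quasi-relative interiors of all nontrivial closed pointed convex cones in reflexive spaces. If the enlarged image is closed and convex and $Q+\operatorname{cl}Q\subseteq Q$, the condition is $Q$-efficiency itself. The single-multiplier part of the theorem contains [1, Theorem 3.2], in the setting specified in Remark 3.5. Sequences cannot be avoided (Example 3.8), and every nonreflexive Banach space contains a cone for which they do not suffice (Theorem 3.9).

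Section 2 introduces the admissible cones and a lemma on exposed faces. Section 3 contains the weak, strong and converse duality theorems and the proof of sharpness. Optimality conditions are derived in Sect. 4.

## 2 Preliminaries

Throughout, $X,Y,Z$ are real normed spaces, $Y\times Z$ carries the sum norm, and $\mathbb N=\{1,2,\dots\}$. A cone is a nonempty set stable under multiplication by positive scalars. We fix a closed convex cone $D\subseteq Z$ and a convex cone $Q\subseteq Y$ with $0\notin Q$, and put
$$C:=\operatorname{cl}Q,\qquad Q^*:=\{f\in Y^*\mid f\ge0\text{ on }Q\}=C^*,\qquad Q^\#:=\{f\in Y^*\mid f>0\text{ on }Q\}.$$

The quasi-relative interior of a closed convex cone $P$ is
$$\operatorname{qri}P:=\{p\in P\mid \operatorname{cl}\operatorname{cone}(P-p)\text{ is a linear subspace}\}.$$
By [2, Proposition 2.16], for $p\in P$,
$$p\in\operatorname{qri}P\iff\text{every }f\in P^*\text{ with }f(p)=0\text{ vanishes on }P.\tag{2.1}$$
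Hence $\operatorname{qri}P+P\subseteq\operatorname{qri}P$, and $\operatorname{qri}P$ is dense in $P$ when it is nonempty. If $Y$ is complete and $\{p_i\}_{i\in\mathbb N}$ is dense in $P$, then $\sum_i2^{-i}(1+\|p_i\|)^{-1}p_i\in\operatorname{qri}P$.

**Definition 2.1** A closed convex cone $P$ is *compactly minorized* if there are weakly compact convex sets $W_1\subseteq W_2\subseteq\dots\subseteq P$ such that every $p\in P$ belongs to the closure of $(p-P)\cap\bigcup_kW_k$.

**Example 2.2** The following cones are compactly minorized.

(i) Every closed convex cone in a reflexive space. Take $W_k=\{p\in P\mid\|p\|\le k\}$.

(ii) The positive cone of an order continuous Banach lattice with a weak unit $e$, such as $c_0$, $\ell^1$ or $L^1[0,1]$. The order intervals $W_k=[0,ke]$ are weakly compact [17, Theorem 2.4.2], and $p\wedge ke\to p$.

**Definition 2.3** The cone $Q$ is *admissible* if one of the following holds.

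- (A1) $Q$ is open.
- (A2) $Y$ is complete, $C$ is compactly minorized, and either $Q=\operatorname{qri}C$, or $Q=C\setminus\{0\}$ and $Q^\#\ne\emptyset$.
- (A3) $Y$ is separable and reflexive, and $\operatorname{qri}\operatorname{cl}(Q\cap L)\subseteq Q$ for every closed linear subspace $L$ meeting $Q$.

**Remark 2.4** If $\dim Y<\infty$, every $Q$ satisfies (A3), because a convex set contains the relative interior of its closure.

In a separable reflexive space, (A3) also holds when $Q$ is evenly convex, that is, an intersection of open half-spaces $\{f>0\}$. Indeed, if $r\in\operatorname{cl}(Q\cap L)\setminus Q$, then some $f\in Q^\#$ vanishes at $r$, and (2.1) applies.

The inclusion $Q+C\subseteq Q$ holds under (A1), under (A2), and for evenly convex $Q$.

The next lemma places a convex set that misses the quasi-relative interior inside one exposed face. It requires no separability.

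**Lemma 2.5** *Let $Y$ be complete and $P\subseteq Y$ be a closed convex cone with $\operatorname{qri}P\neq\emptyset$. Let $R\subseteq P\setminus\operatorname{qri}P$ be closed and convex, with $0\in R$. Then some $f\in P^*$ vanishes on $R$ and is positive on $\operatorname{qri}P$.*

*Proof* Fix $e\in\operatorname{qri}P$. For $r\in R$, the set
$$\Phi(r):=\{f\in P^*\mid f(e)=1,\ f(r)=0\}$$
is weak\* closed, and it is nonempty by (2.1). Again by (2.1), any element of $\bigcap_{r\in R}\Phi(r)$ has the required properties.

Suppose that this intersection is empty. By weak\* compactness, for each $n$ there is a finite set $R_n\subseteq R$ such that no $f$ with $\|f\|\le n$ belongs to $\bigcap_{r\in R_n}\Phi(r)$. List $\bigcup_nR_n$ as $\{r_i\}_{i\in\mathbb N}$, with repetitions if necessary. The point
$$\bar r:=\sum_i2^{-i}(1+\|r_i\|)^{-1}r_i$$
lies in $R$, so there is $f\in\Phi(\bar r)$. Since all $f(r_i)$ are nonnegative, they are all zero. This contradicts the choice of $R_n$ for $n\ge\|f\|$. □

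## 3 Duality

Let $S\subseteq X$ be nonempty, and let $F:S\to2^Y$ and $G:S\to2^Z$ have nonempty values. We consider
$$\text{(P)}\qquad\text{Minimize }F(x)\quad\text{subject to}\quad x\in A:=\{x\in S\mid G(x)\cap-D\ne\emptyset\}.$$
A pair $(x_0,y_0)$ is *feasible* if $x_0\in A$ and $y_0\in F(x_0)$. It is *$Q$-efficient* if, in addition, $(F(A)-y_0)\cap-Q=\emptyset$. Write $(F,G)(S):=\bigcup_{x\in S}F(x)\times G(x)$ and
$$U:=(F,G)(S)+C\times D,\qquad\varphi(c^*,d^*):=\inf_{(y,z)\in(F,G)(S)}\{\langle c^*,y\rangle+\langle d^*,z\rangle\}.$$

The dual problem of [1] is
$$\text{(D)}\qquad\text{Maximize }y\quad\text{subject to}\quad(c^*,d^*)\in(Q^*\setminus\{0\})\times D^*,\quad\langle c^*,y\rangle\le\varphi(c^*,d^*).$$
Its sequential counterpart is
$$\text{(SD)}\qquad\begin{cases}\text{Maximize }y,\\ (c_n^*,d_n^*)\in Q^*\times D^*\quad\text{for all }n\in\mathbb N,\\ \liminf_n\langle c_n^*,q\rangle>0\quad\text{for all }q\in Q,\\ \limsup_n\,[\langle c_n^*,y\rangle-\varphi(c_n^*,d_n^*)]\le0.\end{cases}$$
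In either dual problem, $y$ is called the *value* of the feasible element. That element is *$Q$-efficient* if no feasible element has its value in $y+Q$. The constant feasible sequences of (SD) are exactly the feasible elements of (D) with $c^*\in Q^\#$.

**Theorem 3.1** (Weak duality) *If $(x,y)$ is feasible for* (P) *and $\hat y$ is the value of a feasible element of* (SD)*, then $\hat y-y\notin Q$.*

*Proof* Choosing $z\in G(x)\cap-D$, we see that $\varphi(c_n^*,d_n^*)\le\langle c_n^*,y\rangle$. Thus $\limsup_n\langle c_n^*,\hat y-y\rangle\le0$, which excludes $\hat y-y\in Q$. □

Strong duality rests on two separation lemmas. In both, $K\subseteq Y\times Z$ is a closed convex set with $(0,0)\in K$ and $K+C\times D\subseteq K$. Put
$$\gamma_K(c^*,d^*):=-\inf_{(y,z)\in K}\{\langle c^*,y\rangle+\langle d^*,z\rangle\}.$$
This function is nonnegative, sublinear and lower semicontinuous, and it equals $+\infty$ outside $Q^*\times D^*$. Call a nonempty convex set $B\subseteq Y$ *remote* if $(-tB)\times\{0\}$ has positive distance from $K$ for every $t>0$.

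**Lemma 3.2** *If $Q\subseteq\bigcup_{k\in\mathbb N}(B_k+C)$ with all $B_k$ remote, then there are $(c_n^*,d_n^*)\in Q^\#\times D^*$ such that $\gamma_K(c_n^*,d_n^*)\le2/n$ and $\langle c_n^*,q\rangle\to+\infty$ for every $q\in Q$.*

*Proof* Strong separation of $(-n^{-3}B_k)\times\{0\}$ from $K$ gives $(u_{k,n}^*,v_{k,n}^*)$ with
$$n^{-3}\inf_{B_k}u_{k,n}^*>\gamma_K(u_{k,n}^*,v_{k,n}^*)\ge0.$$
This pair belongs to $Q^*\times D^*$. We scale it so that $\inf_{B_k}u^*_{k,n}=1$, and set
$$(a_n^*,b_n^*):=n\sum_{k\le n}(u_{k,n}^*,v_{k,n}^*).$$
Then $\gamma_K(a_n^*,b_n^*)\le1/n$. Moreover, $\langle a_n^*,q\rangle\ge n$ whenever $q\in Q\cap(B_k+C)$ and $n\ge k$.

The sum $(a^*,b^*):=\sum_n2^{-n}(1+\|(a_n^*,b_n^*)\|)^{-1}(a_n^*,b_n^*)$ therefore lies in $Q^\#\times D^*$ and satisfies $\gamma_K(a^*,b^*)\le1$. Take $(c_n^*,d_n^*):=(a_n^*,b_n^*)+n^{-1}(a^*,b^*)$. □

**Lemma 3.3** *If $Q$ is admissible and $((-Q)\times\{0\})\cap K=\emptyset$, then the hypothesis of Lemma 3.2 holds.*

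*Proof* Under (A1), fix $e\in Q$. The singletons $B_k=\{e/k\}$ are remote, and each $q\in Q$ satisfies $q-e/k\in Q$ for large $k$.

For the other cases, we first make an observation. Let $P\subseteq C$ be a compactly minorized cone, and suppose that $f\in P^*$ vanishes on the closed convex set
$$R_P:=\{p\in P\mid(-p,0)\in K\}.$$
The sets $B_k:=\{w\in W_k\mid f(w)\ge1/k\}$ are convex and weakly compact. For $t>0$, the set $(-tB_k)\times\{0\}$ misses the weakly closed set $K$, and hence has positive distance from it. So every nonempty $B_k$ is remote. If $p\in P$ and $f(p)>0$, Definition 2.1 provides $w\in(p-P)\cap\bigcup_kW_k$ with $f(w)>0$. Consequently,
$$\{p\in P\mid f(p)>0\}\subseteq\bigcup_k(B_k+C).\tag{3.1}$$

Under (A2), take $P=C$. If $Q=\operatorname{qri}C$, Lemma 2.5 gives $f\in Q^\#$ vanishing on $R_C$. If $Q=C\setminus\{0\}$, then $R_C=\{0\}$ and any $f\in Q^\#$ will do. In both cases, (3.1) covers $Q$.

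Under (A3), we use a transfinite form of facial reduction (cf. [13, 18]) to construct closed subspaces $L_\beta$. Start with $L_0=Y$, and take intersections at limit ordinals. If $Q\cap L_\beta\ne\emptyset$, put $P_\beta:=\operatorname{cl}(Q\cap L_\beta)$. The set $\operatorname{qri}P_\beta$ is nonempty by separability. It is contained in $Q$, so it misses $R_{P_\beta}$. Lemma 2.5 gives $f_\beta\in P_\beta^*$ that vanishes on $R_{P_\beta}$ but not on all of $P_\beta$. Set
$$L_{\beta+1}:=L_\beta\cap\ker f_\beta\subsetneq L_\beta.$$

A strictly decreasing well-ordered family of closed subsets of a separable metric space is countable. Thus $Q\cap L_\alpha=\emptyset$ for some countable ordinal $\alpha$. For $q\in Q$, the first index at which $q$ leaves the subspaces is a successor $\beta+1\le\alpha$. Then $q\in P_\beta$ and $f_\beta(q)>0$. By Example 2.2(i), we may apply (3.1) to each of the countably many pairs $(P_\beta,f_\beta)$, which completes the proof. □

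**Theorem 3.4** (Strong duality) *Let $Q$ be admissible and $(x_0,y_0)$ be feasible for* (P)*. Put*
$$K:=\operatorname{cl}\operatorname{conv}U-(y_0,0),\qquad T:=\operatorname{cl}\operatorname{cone}K.$$

(i) *The following statements are equivalent:*

- (a) *$(-q,0)\notin K$ for every $q\in Q$;*
- (b) *there are $(c_n^*,d_n^*)\in Q^\#\times D^*$ such that*
$$\langle c_n^*,y_0\rangle-\varphi(c_n^*,d_n^*)\to0\quad\text{and}\quad\langle c_n^*,q\rangle\to+\infty\ \text{ for every }q\in Q;$$
- (c) *$y_0$ is the value of a $Q$-efficient solution of* (SD).

(ii) *If $U$ is closed and convex and $Q+C\subseteq Q$, then* (a)–(c) *hold if and only if $(x_0,y_0)$ is a $Q$-efficient solution of* (P).

(iii) *There is $(c^*,d^*)\in Q^\#\times D^*$ with $\langle c^*,y_0\rangle=\varphi(c^*,d^*)$ if and only if $(-q,0)\notin T$ for every $q\in Q$. In that case $(c^*,d^*,y_0)$ is $Q$-efficient for* (D)*, provided all feasible weights of* (D) *lie in $Q^\#$. This proviso is automatic for open $Q$.*

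*Proof* By feasibility, $(0,0)\in K$, and clearly $K+C\times D\subseteq K$. On $Q^*\times D^*$ we have
$$\gamma_K(c^*,d^*)=\langle c^*,y_0\rangle-\varphi(c^*,d^*).$$

(i) Lemmas 3.2 and 3.3 show that (a) implies (b). The sequence in (b) is feasible for (SD) with value $y_0$, and it is $Q$-efficient by Theorem 3.1. So (b) implies (c). Finally, if $(-q,0)\in K$ for some $q\in Q$, then $\gamma_K(c^*,d^*)\ge\langle c^*,q\rangle$ for all $(c^*,d^*)$. The last two constraints of (SD) are then incompatible at $y_0$, so (c) fails.

(ii) Here $(-q,0)\in K$ is equivalent to $y_0-q\in F(A)+C$. Thus (a) says that $y_0\notin F(A)+C+Q=F(A)+Q$.

(iii) If $\gamma_K(c^*,d^*)=0$, then $(c^*,d^*)$ is nonnegative on $T$. For $c^*\in Q^\#$, this excludes $(-q,0)\in T$.

Conversely, apply the two lemmas with $T$ in place of $K$. Since $\gamma_T$ takes only the values $0$ and $+\infty$, the first term of the resulting sequence satisfies $0\le\gamma_K\le\gamma_T=0$. The assertion about (D) follows from Theorem 3.1 for constant sequences. If $Q$ is open, then $Q^*\setminus\{0\}=Q^\#$. □

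Parts (i) and (ii) are the main assertions. Criteria like (iii) are known for scalar problems [4, 5], and in separable spaces (iii) can also be obtained by the exhaustion argument of Kreps [19].

**Remark 3.5** We compare the result with [1, Theorem 3.2]. That theorem assumes that $(x_0,y_0)$ is $Q$-efficient and that $\operatorname{cl}((F,G)(S)+C_0\times D)$ is convex, where $C_0$ is the ordering cone. We take $C_0\subseteq\operatorname{cl}Q$. This holds in all applications in [1], and it justifies the convexity of the tangent cone used in the proof there.

(i) For nonopen $Q$, that theorem requires $F(A)+Q$ to be closed. Then $y_0=\lim_n(y_0+q/n)\in F(A)+Q$, which contradicts $Q$-efficiency. So its hypotheses can be met only when $Q$ is open.

(ii) For open $Q$, it assumes in addition that:

- some $(e,k)\in-(Q\times\operatorname{qri}D)$ is not in the contingent cone at the origin of $M:=(F,G)(S\setminus A)+Q\times D-(y_0,0)$;
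- some $\bar z\in G(S)$ is such that $-\bar z$ is a nonsupport point of $D$.

By convexity, $T$ is the contingent cone at the origin of $M\cup M_A$, where $M_A$ is defined like $M$ with $A$ in place of $S\setminus A$. The first coordinates of the points of $M_A$ avoid the open cone $-Q$. Hence $(e,k)\notin T$.

Suppose that $(-q,0)\in T$ for some $q\in Q$. Since $Q-q$ is a neighbourhood of $0$, we get $Y\times\{0\}\subseteq T$. It follows that $T\supseteq Y\times\operatorname{cl}\operatorname{cone}(D+\bar z)=Y\times Z$, a contradiction. Therefore Theorem 3.4(iii) applies and gives the conclusion of [1, Theorem 3.2].

**Theorem 3.6** (Converse duality) *Let $U$ be closed and convex, and let $\hat y$ be the value of a $Q$-efficient solution of* (SD)*. Then* (P) *has a $Q$-efficient solution $(x_0,y_0)$ with $\hat y-y_0\in C\setminus Q$.*

*Proof* Let $(c_n^*,d_n^*)$ be the dual sequence. Suppose that $(\hat y,0)\notin U$. Separation gives $(a^*,b^*)\in Q^*\times D^*$ such that, for a sufficiently small $q\in Q$,
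$$\eta:=\varphi(a^*,b^*)-\langle a^*,\hat y+q\rangle>0.$$
Since $\varphi$ is superlinear, the sequence $(c_n^*,d_n^*)+\eta^{-1}\langle c_n^*,q\rangle(a^*,b^*)$ is feasible with value $\hat y+q$. This contradicts efficiency.

Hence $\hat y-y_0\in C$ for some feasible pair $(x_0,y_0)$. The original sequence is then also feasible with value $y_0$. By Theorem 3.1, $(x_0,y_0)$ is $Q$-efficient and $\hat y-y_0\notin Q$. □

### 3.1 Quasi-Relative and Pareto Efficient Solutions

These solutions correspond to $Q=\operatorname{qri}C$ and $Q=C\setminus\{0\}$, respectively.

**Corollary 3.7** *Let $C\neq\{0\}$ be a closed pointed convex cone in a reflexive space, or a cone as in Example 2.2*(ii)*. Suppose that $U$ is closed and convex.*

(i) *If $Q=\operatorname{qri}C\ne\emptyset$, a feasible pair $(x_0,y_0)$ is $Q$-efficient for* (P) *if and only if $y_0$ is the value of a $Q$-efficient solution of* (SD).

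(ii) *If $Q=C\setminus\{0\}$ and $Q^\#\ne\emptyset$, then* (P) *and* (SD) *have the same $Q$-efficient values.*

*Proof* Condition (A2) holds. Apply Theorem 3.4 and, for (ii), also Theorem 3.6. □

The next example shows that (SD) cannot be replaced by (D), even for linear data with a Slater point.

**Example 3.8** Let $S=[-1,1]^2$, $Y=\ell^2(\{0\}\cup\mathbb N)$, $C=\ell^2_+$, $Z=\mathbb R$ and $D=\mathbb R_+$. Then $Q=\operatorname{qri}C$ consists of the sequences whose terms are all positive. Define
$$F(x)_0:=x_1,\qquad F(x)_i:=2^{-i}(x_2/i-x_1)\quad(i\ge1),\qquad G(x):=x_1.$$
The inclusion $F(x)\in-Q$ would require $x_2/i<x_1<0$ for all $i$, which is impossible. So $(x_0,y_0)=(0,0)$ is $Q$-efficient.

Let $c^*=(c_i)\ge0$ and $d^*\ge0$ satisfy $\varphi(c^*,d^*)\ge0$. The linear form $\langle c^*,F(x)\rangle+d^*x_1$ must then vanish identically. Its $x_2$-coefficient gives $c_i=0$ for $i\ge1$, and its $x_1$-coefficient then gives $c_0=d^*=0$. Thus (D) has no feasible element with value $0$.

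On the other hand, take $\langle c_n^*,y\rangle:=y(0)+2^ny(n)$ and $d_n^*:=0$. Then $\varphi(c_n^*,d_n^*)=-1/n$ and $\langle c_n^*,q\rangle\ge q(0)>0$ for $q\in Q$. This sequence solves (SD) with value $0$.

Here $U$ is convex, $F(A)+C$ is closed, and $G(-1,0)<0$. The enlarged image of $S\setminus A$ lies in $Y\times\mathbb R_+$, so the tangent cone condition of [1] holds with any $k<0$. The example therefore also shows that [1, Theorem 3.6(i)] needs an additional hypothesis.

### 3.2 Necessity of Reflexivity

Say that $Q$ has the *sequential duality property* if, in every problem (P) with $U$ closed and convex, each $Q$-efficient value of (P) is the value of a feasible element of (SD).

**Theorem 3.9** *Let $Y$ be a Banach space.*

(i) *The following statements are equivalent:*

- (a) *$Y$ is reflexive;*
- (b) *$\operatorname{qri}C$ has the sequential duality property for every closed pointed convex cone $C\ne\{0\}$ in $Y$ with $\operatorname{qri}C\ne\emptyset$;*
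- (c) *$C\setminus\{0\}$ has the sequential duality property for every closed convex cone $C\ne\{0\}$ in $Y$ with a strictly positive continuous functional.*

(ii) *All convex cones $Q\subseteq Y\setminus\{0\}$ with $Q+\operatorname{cl}Q\subseteq Q$ have the sequential duality property if and only if $\dim Y<\infty$.*

We use two facts from [20, Sect. 1.5]. Every infinite-dimensional Banach space contains a basic sequence. A bounded subset of a Banach space contains a basic sequence if its norm closure omits $0$ and its weak closure is not weakly compact.

Detecting nonreflexivity by copies of $\ell^1_+$ is a classical device; see [21]. The diagonal argument in Step 3 was suggested by the behaviour of the AM-modulus [22].

*Proof* The positive assertions follow from Theorem 3.4, Example 2.2 and Remark 2.4. For the converses, let $\dim Y=\infty$.

*Step 1: the cone.* Choose a basic sequence $(e_i)$ with $\|e_i\|\le2$. If $Y$ is nonreflexive, we also arrange that $\ell(e_i)=1$ for all $i$, where $\ell$ is a fixed functional of norm one. This is possible because the weakly closed set $\{y\mid\|y\|\le2,\ \ell(y)=1\}$ contains a translate of a ball of the nonreflexive space $\ker\ell$, and so is not weakly compact.

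Label the sequence by $I=\{\star,0\}\cup\mathbb N^2\cup\mathbb N^3$, and extend its coordinate functionals to $e_i^*\in Y^*$. Put
$$h:=e_\star^*,\qquad\tau:=e_0^*,\qquad u_{m,a}:=2^me^*_{m,a},\qquad v_{m,a,b}:=2^{m+a}e^*_{m,a,b}.$$
We call $m$ the level of a coordinate. Let $P$ be the convex cone of all $p=\sum_i\xi_ie_i$, with $\xi\in\ell^1_+(I)$, such that for all $m,a\in\mathbb N$,
$$h(p)=0,\qquad\sum_{j}u_{m,j}(p)=\tau(p),\qquad\sum_bv_{m,a,b}(p)=\sum_{j\le a}u_{m,j}(p).\tag{3.2}$$
For any nonnegative array $\xi$ satisfying these equations, the coefficients of level $m$ have sum at most $2^{1-m}\xi_0$. Hence every such array defines an element of $P$. Moreover, $\tau>0$ on $P\setminus\{0\}$, and $P_1:=\{p\in P\mid\tau(p)=1\}$ is nonempty and bounded.

In the nonreflexive case, $P$ is closed. Indeed, let $p^n\in P$ converge to $p$. Then $p$ has a basis expansion with coefficients $\xi_i=\lim_n\xi_i^n\ge0$, and
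$$\sum_i\xi_i=\ell(p)=\lim_n\ell(p^n)=\lim_n\sum_i\xi_i^n.$$
By Scheffé's lemma, $\xi^n\to\xi$ in $\ell^1(I)$, so (3.2) passes to the limit.

For (i), we take $Q=\operatorname{qri}P$, which is nonempty because $P$ is closed and separable, or $Q=P\setminus\{0\}$. For (ii), we take $Q=(P\setminus\{0\})+\operatorname{cl}P$. In each case $0\notin Q$, $C=\operatorname{cl}P$ and $Q+C\subseteq Q$.

*Step 2: the problem.* Let $g_{m,a,b}:=m\sum_{j\le b}v_{m,a,j}$. By (3.2), for $p\in P$,
$$g_{m,a,b}(p)\ge0,\qquad\sup_{a,b}g_{m,a,b}(p)=m\tau(p).\tag{3.3}$$
Enumerate these functionals as $(g_k)_{k\in\mathbb N}$, put $w_k:=k\|g_k\|$, and define
$$V:=\{y\in Y\mid h(y)\ge0,\ \ g_k(y)+w_kh(y)\ge-1\text{ for all }k\}.$$
This set is closed and convex, contains $0$, and satisfies $V+C=V$. By (3.3), $V\cap-P=\{0\}$, and hence $V\cap-Q=\emptyset$.

Take $X=Y$, $S=V$, $F(x)=\{x\}$, $Z=\mathbb R$, $D=\mathbb R_+$ and $G(x)=\{-1\}$. Then $U=V\times[-1,\infty)$ is closed and convex, and $(0,0)$ is $Q$-efficient.

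We claim that every $f\in Y^*$ with $f\ge-1$ on $V$ has a representation
$$f(p)=\sum_k\lambda_kg_k(p)\quad(p\in P),\qquad\lambda_k\ge0,\quad\sum_k\lambda_k\le1.\tag{3.4}$$
By the bipolar theorem, $f$ is the weak\* limit of a net of functionals
$$\sum_k\lambda_k^\nu(g_k+w_kh)+s^\nu h,$$
where $s^\nu\ge0$ and each $\lambda^\nu$ is nonnegative and finitely supported, with sum at most $1$. Evaluating at $e_\star$ shows that eventually $\sum_k\lambda_k^\nu w_k\le f(e_\star)+1$. Therefore, for all $N$,
$$\sum_{k>N}\lambda_k^\nu\|g_k\|\le\frac{f(e_\star)+1}{N}.$$
Pass to a subnet along which $\lambda^\nu$ converges coordinatewise. The uniform tail estimate and the equality $h|_P=0$ give (3.4).

*Step 3: a direction missed by the dual sequence.* Suppose that (SD) has a feasible sequence with value $0$. Then $\varphi(c_n^*,d_n^*)\le0$ and $\varphi(c_n^*,d_n^*)\to0$. After discarding finitely many terms, put
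$$f_n:=\frac{c_n^*}{1/n-\varphi(c_n^*,d_n^*)}.$$
Then $f_n\ge-1$ on $V$, and
$$f_n(q)\to+\infty\quad\text{for every }q\in Q.\tag{3.5}$$
Let $\lambda^n_{m,a,b}$ be coefficients of $f_n$ as in (3.4). Passing to a subsequence, we may assume that $\sum_b\lambda^n_{m,a,b}\to\mu_{m,a}$ for all $m,a$. By Fatou's lemma, $\sum_{m,a}\mu_{m,a}\le1$.

For each $m$, put $\delta_m:=2^{-m}/m$ and choose $\alpha_m$ with $\sum_{a\ge\alpha_m}\mu_{m,a}\le\delta_m$. For each $a\ge\alpha_m$, choose $\beta_{m,a}$ such that
$$\sum_{b\ge\beta_{m,a}}\lambda^n_{m,a,b}\le\mu_{m,a}+2^{-a}\delta_m\quad\text{for all }n.$$
Such a choice exists: the full sum over $b$ obeys this bound for all but finitely many $n$, and for the remaining $n$ the tails tend to zero.

Define $\bar p\in P_1$ by $\tau(\bar p)=1$, $u_{m,\alpha_m}(\bar p)=1$ and $v_{m,a,\beta_{m,a}}(\bar p)=1$ for $a\ge\alpha_m$, with all other coordinates zero. Then $g_{m,a,b}(\bar p)=m$ if $a\ge\alpha_m$ and $b\ge\beta_{m,a}$, and $g_{m,a,b}(\bar p)=0$ otherwise. Hence
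$$\sum_{a,b}\lambda^n_{m,a,b}\,g_{m,a,b}(\bar p)\le2m\delta_m=2^{1-m}\quad\text{for all }m,n.\tag{3.6}$$
Thus $f_n(\bar p)\le2$ for all $n$. This contradicts (3.5) whenever $Q\supseteq P\setminus\{0\}$. It proves (ii), and also that (c) implies (a).

*Step 4: a direction in the quasi-relative interior.* It remains to treat nonreflexive $Y$ with $Q=\operatorname{qri}P$. Given $p\in P_1$, let $p^{(N)}\in P_1$ have the coordinates of $p$ on the levels $m\le N$ and those of $\bar p$ on the other levels. Then $\|p-p^{(N)}\|\le2^{3-N}$. By (3.3) and (3.6), $f_n(p^{(N)})\le N+2$ for all $n$.

Consequently, $P_1$ has a dense sequence $(p_j)$ with $M_j:=1+\sup_nf_n(p_j)<\infty$. Set
$$q:=\sum_j2^{-j}M_j^{-1}p_j\in P.$$
A functional in $P^*$ that vanishes at $q$ vanishes at every $p_j$, and hence on $P$. So $q\in\operatorname{qri}P$ by (2.1). Since $f_n(q)\le1$ for all $n$, this contradicts (3.5). Thus (b) implies (a). □

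In these examples Slater's condition holds, and each singleton $\{q\}$, $q\in Q$, is remote from $K=U$. What fails is the existence of one sequence serving all directions. Theorem 3.4 is therefore not a formal consequence of the absence of a duality gap in each separate direction.

## 4 Applications to Optimality Conditions

For closed convex data on a reflexive decision space, the closedness of $U$ need not be assumed. If the data are also single-valued and continuous, the objective space may be any Banach space.

**Theorem 4.1** *Let $X$ be reflexive, $(x_0,y_0)$ be feasible for* (P)*, and $z_0\in G(x_0)\cap-D$. Assume one of the following.*

(i) *$Q$ is admissible, $Q+C\subseteq Q$, and the set*
$$E:=\{(x,y,z)\mid x\in S,\ y\in F(x)+C,\ z\in G(x)+D\}$$
*is closed and convex.*

(ii) *$Y$ is complete, and either $Q=\operatorname{qri}C$, or $Q=C\setminus\{0\}$ with $Q^\#\ne\emptyset$. The set $S$ is closed and convex. The maps $F$ and $G$ are single-valued and continuous, $F$ is $C$-convex, and $G$ is $D$-convex.*

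*Then $(x_0,y_0)$ is $Q$-efficient if and only if there are $(c_n^*,d_n^*)\in Q^\#\times D^*$ and $\varepsilon_n\downarrow0$ such that*
$$\langle c_n^*,q\rangle\to+\infty\quad(q\in Q),\qquad\langle d_n^*,z_0\rangle\to0,$$
*and, for all $n$, all $x\in S$ and all $(y,z)\in F(x)\times G(x)$,*
$$\langle c_n^*,y-y_0\rangle+\langle d_n^*,z-z_0\rangle\ge-\varepsilon_n\max\{1,\|x-x_0\|\}.\tag{4.1}$$

*Proof* For sufficiency, let $(x,y)$ be feasible and take $z\in G(x)\cap-D$ in (4.1). This gives $\liminf_n\langle c_n^*,y-y_0\rangle\ge0$, so $y-y_0\notin-Q$.

For necessity, note that in both cases $E$ is closed and convex and $Q+C\subseteq Q$. Put
$$S_1:=\{x\in S\mid\|x-x_0\|\le1\},\qquad K:=(F,G)(S_1)+C\times D-(y_0,0).$$
Since $E$ is weakly closed and closed balls of $X$ are weakly compact, the convex set $K$ is closed. As in the proof of Theorem 3.4(ii), it misses $(-Q)\times\{0\}$. In case (i), Lemma 3.3 now supplies the hypothesis of Lemma 3.2.

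In case (ii), choose $f\in Q^\#$ vanishing on $R_C=\{c\in C\mid(-c,0)\in K\}$. For $Q=\operatorname{qri}C$ it exists by Lemma 2.5, and otherwise $R_C=\{0\}$. Let $B:=\{c\in C\mid f(c)\ge1\}$ and $t>0$. Since $tB+C\subseteq tB$, the function
$$\psi(x):=\operatorname{dist}(y_0-F(x),tB)+\operatorname{dist}(-G(x),D)$$
is convex and continuous. It therefore attains its minimum on the weakly compact set $S_1$.

This minimum is positive, because $\psi(x)=0$ would give $y_0-F(x)\in R_C\cap tB=\emptyset$. It is also a lower bound for the distance between $(-tB)\times\{0\}$ and $K$. Hence the sets $B/k$, $k\in\mathbb N$, are remote, and they cover $Q$.

In either case, take the sequence of Lemma 3.2 and put $\varepsilon_n:=2/n$. Let $(x,y,z)\in E$ and $r:=\max\{1,\|x-x_0\|\}$. Since $(x_0,y_0,0)\in E$, convexity gives $r^{-1}(y-y_0,z)\in K$. Thus
$$\langle c_n^*,y-y_0\rangle+\langle d_n^*,z\rangle\ge-\varepsilon_nr.$$
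At $(x_0,y_0,z_0)$, this yields $-\varepsilon_n\le\langle d_n^*,z_0\rangle\le0$, and (4.1) follows. □

**Remark 4.2** A Pareto efficient value minimizes any strictly positive functional over $F(A)\cap(y_0-C)$; see [23] for the finite-dimensional form of this device. Hence the Pareto case of Theorem 4.1(ii) is close to the scalar sequential conditions of [10, 11]. For a quasi-relative efficient value, an arbitrary functional no longer works. Lemma 2.5 provides one that is adapted to the solution.

## 5 Conclusions

For admissible cones, we have characterized strong duality both with one multiplier and with one sequence of multipliers. Suppose that the enlarged image is closed and convex and that $Q+\operatorname{cl}Q\subseteq Q$. Then the sequential form holds at every $Q$-efficient solution, without the tangent cone, Slater or positivity hypotheses of [1].

Among Banach spaces, its validity for all quasi-relative interiors of closed pointed cones, or for all Pareto orders with a strictly positive functional, is equivalent to reflexivity. Its validity for all convex cones with $0\notin Q$ and $Q+\operatorname{cl}Q\subseteq Q$ is equivalent to finite dimensionality. We have not obtained an intrinsic description of the individual cones that have the sequential duality property.
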